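\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\mB}{\mathcal{B}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\bsig}{\boldsymbol{\sigma}}

\title{An Elementary NP-Completeness Proof for Linear Programs with Parametric Constraint Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let the constraint matrix of a linear program be an affine function of one parameter that ranges over an interval.
Boveroux, Carvalho, Lodi and Louveaux proved that it is NP-complete to decide whether the optimal value is at most a given threshold for some parameter value, and likewise with ``at least''.
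Their proof rests on Matsui's hardness theorem for multiplicative programming and on Renegar's decision procedure for the reals.
We give a short proof that needs neither.
Both questions are reduced to and from a single feasibility problem.
Its hardness follows from \textsc{Partition} by expanding one square.
Its certificate is a basis and a rational number, and the verifier only evaluates determinants.
The hard instances have just two coefficients that depend on the parameter.
\end{abstract}

\section{Introduction}
When one uncertain quantity enters several coefficients of a linear program, the optimal value becomes a function of that quantity.
We consider the model
\begin{equation*}
f(\lambda)=\min_{\mathbf x\ge\mathbf 0}\left\{\mathbf c^\top\mathbf x \;\middle|\; (A+\lambda D)\mathbf x\le\mathbf b\right\},
\tag{$\mathcal P(\lambda)$}\label{prob:lp}
\end{equation*}
where $A,D\in\mathbb Q^{m\times n}$, $\mathbf b\in\mathbb Q^m$, $\mathbf c\in\mathbb Q^n$, and the real parameter $\lambda$ lies in an interval $\Lambda=[\lambda_1,\lambda_2]$ with rational endpoints.
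The smallest and largest values of $f$ on $\Lambda$ describe the best and the worst case.
Boveroux, Carvalho, Lodi and Louveaux~\cite[Theorem~1]{bcll} showed that the two associated threshold problems are NP-complete.
The purpose of this paper is a simpler proof of their theorem.

\subsection{Related work}
Our proof draws on work about parametric linear programs and on work about quadratic programs with one concave direction.

Boveroux et al.~\cite{bcll} obtain hardness by embedding Matsui's linear multiplicative programs~\cite{matsui} into~\ref{prob:lp} and then dualizing.
To encode $k$ binary variables, these programs use $k^2$ auxiliary variables and powers of $k^{k^4}$, and their hardness is imported from~\cite{matsui}.
For membership in NP, Boveroux et al.\ extend the basis certificates of Buchheim~\cite{buchheim}.
They treat four kinds of certificate, namely primal and dual bases, each with or without a ray, and check them with Renegar's algorithm~\cite{renegar}.
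Earlier, Bresler, Guo and Polyanskiy~\cite[Theorems~2 and~7]{bgp} proved closely related results for linear systems whose coefficients are polynomials in one parameter: feasibility for all parameter values is coNP-complete, and infeasibility for all values is also hard to decide.
Their hardness proof for the first problem combines duality with a construction of Pardalos and Vavasis~\cite{pv}.

The idea of forcing integrality through the square of one linear form with geometrically growing weights comes from~\cite{pv} and is also used in~\cite{matsui}.
The simplest version we know, and the closest to ours, is due to Chen and Xia~\cite[Lemma~1]{chenxia}.
They group the terms of the square by prefix sums, so that linearly many auxiliary variables suffice.
They then relax each product, estimate the error of the relaxation, and absorb it in the diagonal terms.
In bilevel linear programming, Sugishita and Carvalho~\cite{sugishita} likewise store Boolean values in the ternary digits of one scalar.

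\subsection{Our contributions}
We simplify the proof in three places.
In Section~\ref{sec:statement}, we apply duality before choosing any certificate.
This leaves one feasibility problem, and so one kind of certificate instead of four, with no rays.
In Sections~\ref{sec:min} and~\ref{sec:max}, we prove hardness directly from \textsc{Partition}.
We group the square as Chen and Xia do, but we work with signs and bound each term by its absolute value.
No error has to be estimated, and integrality follows from the single line~\eqref{eq:chain}.
In Section~\ref{sec:np}, we prove membership in NP without any algorithm for polynomial inequalities: the verifier tests a basis at one rational point, up to an explicit tolerance.
The tolerance comes from two short lemmas, proved in Appendix~\ref{app}.

From~\cite{bcll} we keep the use of a variable fixed to one to represent $\lambda$, the passage from the minimum to the maximum by duality, and the description of a basis by Cramer's rule.

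\section{Problem statement}\label{sec:statement}
All data are encoded in binary.
As in~\cite{bcll}, we set $f(\lambda)=+\infty$ when~\ref{prob:lp} is infeasible and $f(\lambda)=-\infty$ when it is unbounded.
Minimizing and maximizing $f$ over $\Lambda$ are called the \emph{min--min} and \emph{max--min} problems.
Their decision versions take a number $K\in\mathbb Q$ as further input and ask whether
\begin{align}
f(\lambda)&\le K\quad\text{for some }\lambda\in\Lambda, \tag{D-min}\label{dmin}\\
f(\lambda)&\ge K\quad\text{for some }\lambda\in\Lambda. \tag{D-max}\label{dmax}
\end{align}
We relate both to the problem of deciding, given $(A,D,\mathbf b,\Lambda)$, whether
\begin{equation}
(A+\lambda D)\mathbf x\le\mathbf b\quad\text{for some }\lambda\in\Lambda\text{ and }\mathbf x\ge\mathbf 0. \tag{Feas}\label{feas}
\end{equation}

Besides the NP-hardness of \textsc{Partition} and the polynomial-time computability of rational determinants, we use three textbook facts about linear programs with real data $M,\mathbf b,\mathbf c$, where $M$ has $m$ rows~\cite{schrijver}.
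\begin{itemize}
\item \emph{Farkas' lemma.} The system $M\mathbf x\le\mathbf b$, $\mathbf x\ge\mathbf 0$ is infeasible if and only if some $\mathbf y\ge\mathbf 0$ satisfies $M^\top\mathbf y\ge\mathbf 0$ and $\mathbf b^\top\mathbf y\le-1$.
\item \emph{Basic solutions.} The same system is feasible if and only if $[M\mid I_m]$ has a nonsingular $m\times m$ submatrix $B$ with $B^{-1}\mathbf b\ge\mathbf 0$.
\item \emph{Duality.} We have
\[
\min_{\mathbf x\ge\mathbf 0}\{\mathbf c^\top\mathbf x\mid M\mathbf x\le\mathbf b\}\ \ge\ \max_{\mathbf y\ge\mathbf 0}\{-\mathbf b^\top\mathbf y\mid -M^\top\mathbf y\le\mathbf c\}.
\]
If the left side is finite, then both sides are attained and they are equal.
\end{itemize}

\subsection{Auxiliary reformulations}\label{sec:aux}
Fix $\lambda$ and write $M=A+\lambda D$.
Since a finite minimum is attained, $f(\lambda)\le K$ holds if and only if the system
\begin{equation}\label{eq:low}
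M\mathbf x\le\mathbf b,\qquad \mathbf c^\top\mathbf x\le K,\qquad \mathbf x\ge\mathbf 0
\end{equation}
is feasible. This includes the case $f(\lambda)=-\infty$.

Similarly, $f(\lambda)\ge K$ holds if and only if at least one of the systems
\begin{alignat}{3}
-M^\top\mathbf y&\le\mathbf 0,\qquad & \mathbf b^\top\mathbf y&\le-1,\qquad & \mathbf y&\ge\mathbf 0,\label{eq:farkas}\\
-M^\top\mathbf y&\le\mathbf c,\qquad & \mathbf b^\top\mathbf y&\le-K,\qquad & \mathbf y&\ge\mathbf 0\label{eq:dual}
\end{alignat}
is feasible.
Indeed, \eqref{eq:farkas} is feasible exactly when $f(\lambda)=+\infty$, by Farkas' lemma.
By duality, a solution of~\eqref{eq:dual} gives $f(\lambda)\ge K$, and such a solution exists whenever $K\le f(\lambda)<+\infty$.

For each of \eqref{eq:low}, \eqref{eq:farkas} and~\eqref{eq:dual}, the question whether it is feasible for some $\lambda\in\Lambda$ is an instance of~\ref{feas}.

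\section{Complexity}\label{sec:complexity}

\begin{theorem}[Boveroux, Carvalho, Lodi and Louveaux~\cite{bcll}]\label{thm:main}
Both \ref{dmin} and \ref{dmax} are NP-complete.
\end{theorem}

Sections~\ref{sec:min} and~\ref{sec:max} give the reductions, and Section~\ref{sec:np} gives the verifier.

\subsection{NP-hardness of the min--min problem}\label{sec:min}
The problem \textsc{Partition} asks, given $\mathbf a\in\mathbb Z^k$, whether $\mathbf a^\top\bsig=0$ for some $\bsig\in\{-1,1\}^k$.
It is NP-complete~\cite{karp}.

\begin{theorem}\label{thm:min}
Problems \ref{feas} and \ref{dmin} are NP-hard.
\end{theorem}

\begin{proof}
For $i=1,\dots,k$, define the linear form $\ell_i(\bsig)=3^i\sigma_i+2\sum_{j=1}^{i-1}3^j\sigma_j$.
Expanding the square gives, for all $\bsig\in\mathbb R^k$,
\begin{equation}\label{eq:square}
\Big(\sum_i3^i\sigma_i\Big)^2=\sum_i3^i\sigma_i\,\ell_i(\bsig).
\end{equation}
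Given $\mathbf a$, let $\Lambda=[0,3^{k+1}]$ and consider the following system in $\bsig,\mathbf z,r,s$:
\begin{gather}
-1\le\sigma_i\le1,\qquad z_i\ge1,\qquad -z_i\le\ell_i(\bsig)\le z_i\qquad(i=1,\dots,k),\label{eq:s1}\\
\mathbf a^\top\bsig=0,\qquad r=\sum_i3^i\sigma_i,\qquad r\ge0,\qquad s=1,\label{eq:s2}\\
\lambda s\le r,\qquad \sum_i3^iz_i\le\lambda r.\label{eq:s3}
\end{gather}
In the nonnegative variables $\mathbf x=(\bsig+\mathbf 1,\mathbf z,r,s)$, with each equation split into two inequalities, this is an instance $(A,D,\mathbf b,\Lambda)$ of~\ref{feas}.
It can be written down in polynomial time.

Suppose that the system has a solution for some $\lambda$. By~\eqref{eq:square},
\begin{equation}\label{eq:chain}
\sum_i3^iz_i\ \le\ \lambda r\ \le\ r^2\ =\ \sum_i3^i\sigma_i\,\ell_i(\bsig)\ \le\ \sum_i3^i|\sigma_i|\,z_i .
\end{equation}
Since $z_i>0$ and $|\sigma_i|\le1$, this forces $|\sigma_i|=1$ for all $i$.
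Hence $\bsig$ solves the \textsc{Partition} instance.

Conversely, let $\bsig\in\{-1,1\}^k$ satisfy $\mathbf a^\top\bsig=0$.
Replacing $\bsig$ by $-\bsig$ if necessary, we may assume that $r:=\sum_i3^i\sigma_i\ge0$. Then $r\in\Lambda$.
Set $\lambda=r$, $s=1$ and
\[
z_i=\sigma_i\,\ell_i(\bsig)\ \ge\ 3^i-2\sum_{j=1}^{i-1}3^j=3 .
\]
Then $z_i=|\ell_i(\bsig)|$, so \eqref{eq:s1} and~\eqref{eq:s2} hold, and \eqref{eq:s3} holds with equality by~\eqref{eq:square}.
Thus \ref{feas} is NP-hard.

To pass to~\ref{dmin}, measure the violation of the constraints by
\begin{equation}\label{eq:phi}
\varphi(\lambda)=\min_{\mathbf x\ge\mathbf 0,\ t\ge0}\left\{t\;\middle|\;(A+\lambda D)\mathbf x-t\mathbf 1\le\mathbf b\right\}.
\end{equation}
This program has the form~\ref{prob:lp}.
Its value is finite and nonnegative, and it is zero exactly when \eqref{eq:s1}--\eqref{eq:s3} is feasible at $\lambda$.
Taking $K=0$ completes the reduction.
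\end{proof}

\subsection{NP-hardness of the max--min problem}\label{sec:max}

\begin{theorem}\label{thm:max}
Problem \ref{dmax} is NP-hard.
\end{theorem}

\begin{proof}
Since $\varphi(\lambda)$ is finite, duality applied to~\eqref{eq:phi} gives
\begin{equation}\label{eq:phidual}
-\varphi(\lambda)=\min_{\mathbf y\ge\mathbf 0}\left\{\mathbf b^\top\mathbf y\;\middle|\;-(A+\lambda D)^\top\mathbf y\le\mathbf 0,\ \ \mathbf 1^\top\mathbf y\le1\right\}.
\end{equation}
This program also has the form~\ref{prob:lp}.
Its value is at least $K=0$ for some $\lambda\in\Lambda$ if and only if $\varphi$ has a zero in $\Lambda$, that is, if and only if the \textsc{Partition} instance has a solution.
\end{proof}

\noindent\textbf{Observation:}
The programs~\eqref{eq:phi} and~\eqref{eq:phidual} are feasible and bounded for every $\lambda$, so hardness does not depend on the conventions for infinite values.
Their perturbation matrices have two non-zero entries, $1$ and $-1$, which come from~\eqref{eq:s3}.
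With only one non-zero entry, $f$ is monotone and both problems are solvable in polynomial time~\cite[Corollary~6]{bcll}.

\subsection{Membership in NP}\label{sec:np}

\begin{theorem}\label{thm:np}
Problems \ref{feas}, \ref{dmin} and \ref{dmax} are in NP.
\end{theorem}

A feasible parameter cannot always be chosen rational: on $\Lambda=[1,2]$, the equations $s=1$, $r=\lambda s$, $\lambda r=2$ force $\lambda=\sqrt2$.
We therefore guess a rational approximation and tolerate a small error.

For a univariate polynomial $p$, let $\|p\|$ be the sum of the absolute values of its coefficients, so that $\|pq\|\le\|p\|\,\|q\|$.
For positive integers $d$ and $h$, let $\mZ(d,h)$ be the finite set of integer polynomials of degree at most $d$ and norm at most $h$, and put
\[
\gamma(d,h)=(2dh)^{d(d+1)}.
\]
Suppose that we maximize the minimum of some members of $\mZ(d,h)$ over $[0,1]$, subject to constraints $p\ge0$ with $p\in\mZ(d,h)$.
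Lemma~\ref{lem:gap} in Appendix~\ref{app} shows that the optimum is either zero or at least $1/\gamma(d,h)$ in absolute value.
We use this gap twice, first to remove a strict inequality and then to make room for rounding.

\begin{proof}
By Section~\ref{sec:aux}, an instance of~\ref{dmin} is equivalent to one instance of~\ref{feas}, and an instance of~\ref{dmax} to the disjunction of two.
So it suffices to treat~\ref{feas}.
After replacing $(A,D)$ by $(A+\lambda_1D,(\lambda_2-\lambda_1)D)$ and clearing denominators, we may assume that $\Lambda=[0,1]$ and that $A,D,\mathbf b$ are integral.
Let $U$ be one plus the largest absolute value of their entries.

\medskip\noindent\emph{Bases.}
Let $\mB$ be a set of $m$ column indices of $[A+\lambda D\mid I_m]$.
Let $\Delta(\lambda)$ be the determinant of these columns, and let $\Delta_i(\lambda)$ be the same determinant with the $i$-th column replaced by $\mathbf b$.
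Put $p_i=\Delta\Delta_i$.
By the criterion on basic solutions and Cramer's rule, the answer to~\ref{feas} is yes if and only if, for some $\mB$, the system
\begin{equation}\label{eq:basis}
\Delta(\lambda)^2>0,\qquad p_1(\lambda)\ge0,\ \dots,\ p_m(\lambda)\ge0
\end{equation}
has a solution in $[0,1]$.
Each determinant has degree at most $m$ and norm at most $m!\,(2U)^m$.
Hence $\Delta^2,p_1,\dots,p_m\in\mZ(d,h)$ for $d=2m$ and $h=(2mU)^{2m}$.
Define
\[
G=\gamma(d,h),\qquad h_1=Gh+1,\qquad G_1=\gamma(d,h_1),\qquad N=d\,h_1G_1 .
\]
These integers have polynomially many bits and can be computed in polynomial time.
Finally, let $p_0=G\Delta^2-1$, so that $p_0,\dots,p_m\in\mZ(d,h_1)$.

\medskip\noindent\emph{The verifier.}
\begin{enumerate}[label=(\roman*)]
\item Guess $\mB$ and a number $\mu\in\{0,\frac1N,\frac2N,\dots,1\}$.
\item Accept if $p_i(\mu)>-1/G_1$ for $i=0,\dots,m$.
\end{enumerate}
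The test needs only the $m+1$ rational determinants $\Delta(\mu),\Delta_1(\mu),\dots,\Delta_m(\mu)$, so it runs in polynomial time.

\medskip\noindent\emph{Completeness.}
Suppose that \eqref{eq:basis} has a solution in $[0,1]$.
Choose $\lambda\in[0,1]$ that maximizes $\Delta^2$ subject to $p_1,\dots,p_m\ge0$.
The maximum is positive, so it is at least $1/G$ by Lemma~\ref{lem:gap}.
Hence $p_0(\lambda)\ge0$ as well.
Let $\mu=\lfloor N\lambda\rfloor/N$.
Since $|\mu-\lambda|<1/N$ and $|p_i'|\le dh_1$ on $[0,1]$, we get $p_i(\mu)>-dh_1/N=-1/G_1$ for $i=0,\dots,m$.
The verifier accepts $(\mB,\mu)$.

\medskip\noindent\emph{Soundness.}
Suppose that the verifier accepts $(\mB,\mu)$.
Then the maximum of $\min\{p_0,\dots,p_m\}$ over $[0,1]$ exceeds $-1/G_1$, so it is nonnegative by Lemma~\ref{lem:gap}.
Since $p_0\ge0$ implies $\Delta^2>0$, any maximizer solves~\eqref{eq:basis}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
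Theorems~\ref{thm:min} and~\ref{thm:max} give NP-hardness, and Theorem~\ref{thm:np} gives membership in NP.
\end{proof}

\section{Conclusion}
Both threshold problems for~\ref{prob:lp} come down to deciding whether a linear system is feasible for some value of its parameter.
That question is NP-hard because two parametric coefficients can express a square, and one square can force all coordinates of a vector to be signs.
It lies in NP because a basis that passes the test at a rational point, within the tolerance, is exactly feasible at some real point.
The proof assumes nothing about the feasibility or boundedness of~\ref{prob:lp}, and so covers the full statement of~\cite[Theorem~1]{bcll}.

\appendix
\section{Auxiliary results for Theorem~\ref{thm:np}}\label{app}
The first lemma is a form of Liouville's classical inequality.
Using such gap bounds to settle exact questions by approximation is a standard technique; see, for instance,~\cite{canny}.
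We include full proofs, with the notation of Section~\ref{sec:np}.

\begin{lemma}\label{lem:liouville}
Let $g,p\in\mZ(d,H)$ with $g\ne0$, and let $\xi$ be a root of $g$.
If $p(\xi)\ne0$, then $|p(\xi)|\ge H^{-d(d+1)}$.
\end{lemma}

\begin{proof}
Write $g=a\lambda^e+\sum_{j<e}g_j\lambda^j$ with $a\ne0$ and $1\le e\le d$, and write $p=\sum_{j\le d}\pi_j\lambda^j$.
Let $C$ be the $e\times e$ matrix with $a$ on the superdiagonal, last row $(-g_0,\dots,-g_{e-1})$, and zeros elsewhere.
It has the eigenvector $(1,\xi,\dots,\xi^{e-1})^\top$ with eigenvalue $a\xi$.
Therefore $a^dp(\xi)\neq0$ is an eigenvalue of the integer matrix
\[
T=\sum_{j=0}^d\pi_j\,a^{d-j}C^j .
\]
In the maximum row sum norm, $\|C\|_\infty\le H$, so $\|T\|_\infty\le H^{d+1}$. This bounds the modulus of every eigenvalue of $T$.
The product of the non-zero eigenvalues of $T$, with multiplicity, is up to sign a coefficient of its characteristic polynomial, and hence a non-zero integer.
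Thus
\[
1\le|a^dp(\xi)|\,H^{(d+1)(d-1)}\le|p(\xi)|\,H^{d(d+1)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:gap}
Let $E,F\subseteq\mZ(d,h)$. Suppose that $F$ and
$S=\{\lambda\in[0,1]\mid q(\lambda)\ge0\text{ for all }q\in E\}$
are nonempty. Then
\[
v=\max_{\lambda\in S}\ \min_{p\in F}\ p(\lambda)
\]
satisfies $v=0$ or $|v|\ge1/\gamma(d,h)$.
\end{lemma}

\begin{proof}
By compactness, there is a smallest maximizer $\xi$. Choose $p\in F$ with $v=p(\xi)$.
The polynomials
\[
\lambda,\qquad 1-\lambda,\qquad q\ \ (q\in E),\qquad q-p\ \ (q\in F),\qquad p'
\]
all lie in $\mZ(d,2dh)$.
By Lemma~\ref{lem:liouville} with $H=2dh$, it suffices to show that $\xi$ is a root of a non-zero polynomial in this list.

Suppose not.
Then $0<\xi<1$, every non-zero member of $E$ is positive at $\xi$, and every member of $F\setminus\{p\}$ exceeds $p$ at $\xi$.
So some neighbourhood of $\xi$ lies in $S$, and on it the minimum over $F$ equals $p$.
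Hence $\xi$ is a local maximizer of $p$, and $p'(\xi)=0$.
As $p'$ is in the list, it must be the zero polynomial.
But then $p$ is constant and the points just left of $\xi$ are also maximizers, contrary to the choice of $\xi$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bcll}
L.~Boveroux, M.~Carvalho, A.~Lodi, and Q.~Louveaux.
On the complexity of linear programs with parametric constraint matrices.
arXiv:2610.20422, 2026.

\bibitem{bgp}
G.~Bresler, C.~Guo, and Y.~Polyanskiy.
Linear programs with polynomial coefficients and applications to 1D cellular automata.
arXiv:2204.06357, 2022.

\bibitem{buchheim}
C.~Buchheim.
Bilevel linear optimization belongs to NP and admits polynomial-size KKT-based reformulations.
\emph{Operations Research Letters}, 51(6):618--622, 2023.

\bibitem{canny}
J.~Canny.
\emph{The Complexity of Robot Motion Planning}.
MIT Press, 1988.

\bibitem{chenxia}
Y.~Chen and Y.~Xia.
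Standard quadratic programming is NP-hard with one negative direction.
arXiv:2612.16731, 2026.

\bibitem{karp}
R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum Press, 1972.

\bibitem{matsui}
T.~Matsui.
NP-hardness of linear multiplicative programming and related problems.
\emph{Journal of Global Optimization}, 9:113--119, 1996.

\bibitem{pv}
P.~M. Pardalos and S.~A. Vavasis.
Quadratic programming with one negative eigenvalue is NP-hard.
\emph{Journal of Global Optimization}, 1:15--22, 1991.

\bibitem{renegar}
J.~Renegar.
On the computational complexity and geometry of the first-order theory of the reals. Part~I.
\emph{Journal of Symbolic Computation}, 13(3):255--299, 1992.

\bibitem{schrijver}
A.~Schrijver.
\emph{Theory of Linear and Integer Programming}.
Wiley, 1986.

\bibitem{sugishita}
N.~Sugishita and M.~Carvalho.
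Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable.
arXiv:2510.21126, 2025.

\end{thebibliography}
\end{document}
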